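# The product formula for log Gaussian Cox processes: a converse in dimension two and higher

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Each product density of a stationary log Gaussian Cox process is a power of the intensity times a product of pair correlations. We ask which other pair correlation functions $g$ admit this formula. Let $d\ge2$, and let $g$ be continuous, tend to 1 at infinity and have no hard core. Then the formula defines a point process on $\mathbb R^d$ at some positive intensity if and only if either $g\le1$ with $1-g$ integrable, or $\log g$ is a covariance function. In this class, attraction at a single distance therefore forces the product densities of a log Gaussian Cox process, however low the intensity. The proof combines Palm conditioning with a theorem on copositive matrices which is false on the line. Thomas and Lennard-Jones pair correlations are excluded, the latter contrary to a recent existence claim.

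*Key words*: copositive matrices; Kirkwood superposition; kriging; log Gaussian Cox processes; pair correlation function; Palm distributions; realizability.

AMS subject classification: Primary 60G55. Secondary 42A82, 62M30, 82B21.

## 1 Introduction

Møller *et al.* (1998, Theorem 1) showed that a stationary log Gaussian Cox process with intensity $\rho$ and pair correlation function $g$ has product densities

$$\rho^{(n)}(s_1,\dots,s_n)=\rho^n\prod_{1\le i<j\le n}g(s_i-s_j),\qquad n=1,2,\dots,\tag{1}$$

where $\log g$ is the covariance function of the underlying Gaussian process; see also Coles and Jones (1991). They based a third-order model check on (1). They also found numerically that $\log g$ is not a covariance function for certain Thomas and Matérn cluster processes. This rules out the Gaussian construction, but the right side of (1) still makes sense. Could some other clustered process, perhaps a very sparse one, have these product densities?

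In physics (1) is known as Kirkwood's (1935) superposition approximation. Ambartzumian and Sukiasian (1991) proved that it defines a point process at low intensity when $g\le1$ and $1-g$ is integrable. Kuna *et al.* (2007) extended this under a local stability condition, which allows attraction outside a hard core. Frommer (2025) states a further extension to all stable and regular potentials $-\log g$; we shall see that this statement is too strong. All these conditions are sufficient ones, and for continuous $g$ they exclude the clustered case $g(0)>1$. We know of no earlier result which rules out every positive intensity when $g-1$ is integrable.

We show the following for continuous $g$. (i) In any dimension, if (1) defines a point process, and $g$ has no hard core and exceeds 1 somewhere, then $g(0)>1$. (ii) If $d\ge2$, $g(0)>1$ and $g$ tends to 1 at infinity, then (1) defines a point process only if $\log g$ is a covariance function. The process thus exists at every intensity or at none. (iii) On a large fixed window and at low intensity, these obstructions first appear at an order $n$ comparable to $\log(1/\rho)$.

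The difficult case of (ii) is attraction at short distances combined with repulsion further out. For $d=1$ we leave this case open.

Section 2 gives definitions and the conditioning argument. The main results are in Section 3. Section 4 treats particular models, and Section 5 the multivariate case. The theorem on copositive matrices is proved in the Appendix.

## 2 Kirkwood processes

Throughout, $g:\mathbb R^d\to[0,\infty)$ is continuous and even. It has a *hard core* if it vanishes in a neighbourhood of the origin. A point process on an open set $B\subseteq\mathbb R^d$ is a *Kirkwood process* with intensity $\rho$ if all its factorial moment measures have the densities (1). Stationarity is not assumed. We call $g$ *admissible* if a Kirkwood process exists on $\mathbb R^d$ for some $\rho>0$.

There are two known sources of admissible functions. First, suppose that $c=\log g$ is finite and positive semi-definite. Take a measurable Gaussian process $Y$ with covariance function $c$ and mean $\log\rho-c(0)/2$. The Cox process directed by $e^Y$ satisfies (1), whatever the value of $\rho>0$.

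Second, suppose that $I=\int|g-1|<\infty$, and that for some $b\ge1$ we have $\prod_{i=1}^ng(s_0-s_i)\le b$ for all $n$ and $s_0$ whenever $\rho^{(n)}(s_1,\dots,s_n)>0$. Then a Kirkwood process exists for $\rho\le1/(ebI)$ (Kuna *et al.*, 2007, Theorem 3.1 and Remark 3.3). If $g\le1$ one can take $b=1$. Both conditions also hold if $g$ has a hard core and

$$g(s)-1=O(\|s\|^{-d-\delta})\quad\text{as }\|s\|\to\infty,\ \text{for some }\delta>0.\tag{2}$$

Our necessary conditions come from conditioning a Kirkwood process on having points at $x=(x_1,\dots,x_m)$. For almost all $x$ with $\rho^{(m)}(x)>0$, the reduced Palm process has product densities $\rho^{(m+n)}(x,s_1,\dots,s_n)/\rho^{(m)}(x)$; see Coeurjolly *et al.* (2017b). By (1) these equal

$$\prod_{i=1}^n\rho_x(s_i)\prod_{i<j}g(s_i-s_j),\qquad\text{where }\rho_x(s)=\rho\prod_{l=1}^mg(s-x_l).\tag{3}$$

For log Gaussian Cox processes this reflects the shift of the mean found by Coeurjolly *et al.* (2017a).

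If $\rho_x\ge A$ on an open set $B$, retain the points in $B$ independently with probabilities $A/\rho_x(s)$. The result is a Kirkwood process on $B$ with intensity $A$. Conditioning can therefore turn a sparse Kirkwood process into a locally dense one. The next lemma exploits this. It is in the spirit of Mecke's (1968) characterization of Cox processes by thinning.

**Lemma 1.** *Suppose that Kirkwood processes exist on a nonempty open set $B$ for arbitrarily large intensities. Then $g(0)\ge1$. Moreover, if $S\subset B$ is finite and $g>0$ on $S-S$, then the matrix $C=(\log g(s-t))_{s,t\in S}$ is positive semi-definite.*

*Proof.* Take disjoint balls $B_s\subset B$ of radius $r$ about the points $s\in S$. For the process $X$ with intensity $A$, put $Z_s=\operatorname{card}(X\cap B_s)/(A|B_s|)$. Let $\alpha$ be a vector of nonnegative integers with sum $|\alpha|$.

Expand powers in falling factorials. As $A\to\infty$, the moment $E\prod_sZ_s^{\alpha_s}$ tends to the mean of $\prod_{i<j}g(u_i-u_j)$, where the $u_i$ are independent uniform points, $\alpha_s$ of them in $B_s$. As $r\to0$ this mean tends to

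$$m(\alpha)=\exp\{\tfrac12\alpha^\top C\alpha-\tfrac12|\alpha|\log g(0)\}.$$

The Cauchy–Schwarz inequality gives $m(\alpha+\beta)^2\le m(2\alpha)m(2\beta)$, that is, $(\alpha-\beta)^\top C(\alpha-\beta)\ge0$. Every integer vector has the form $\alpha-\beta$, so $C$ is positive semi-definite. For a single ball, the same two limits in $EZ^2\ge(EZ)^2=1$ give $g(0)\ge1$, with no positivity assumption. $\Box$

## 3 Theoretical results

Inequalities between vectors are understood coordinatewise.

**Theorem 1.** *Let $d\ge1$ and let $g$ be admissible.*

*(a) Let $S$ be finite with $g>0$ on $S-S$, and let $C=(\log g(s-t))_{s,t\in S}$. If $Cv>0$ for some $v\ge0$, then $C$ is positive semi-definite.*

*(b) If $g$ has no hard core and $g(s_0)>1$ for some $s_0$, then $g(0)>1$.*

*Proof.* (a) After perturbing and scaling $v$, we may assume that its coordinates are positive integers. By continuity there are $\eta>0$ and open balls $B_s$ about the points of $S$, with union $B$, such that $g>0$ on $B-B$ and

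$$\sum_{t\in S}v_t\inf_{u\in B_s,\,u'\in B_t}\log g(u-u')\ge\eta,\qquad s\in S.$$

Every configuration $x$ with $jv_t$ points in $B_t$, $t\in S$, has positive product density. By (3) it has $\rho_x\ge\rho e^{j\eta}$ on $B$. Since $j$ is arbitrary, Lemma 1 applies.

(b) Choose $r,\eta>0$ such that $g\ge e^\eta$ within distance $2r$ of $s_0$. Consider the open set of $(x_1,\dots,x_m)$ with all $\|x_l\|<r$ and $\rho^{(m)}(x)>0$. It is nonempty for every $m$. Indeed, there are arbitrarily small $u$ with $g(u)>0$, so by continuity we can always add a point $x_{m+1}=x_m+u$.

For such $x$ we have $\rho_x\ge\rho e^{m\eta}$ within distance $r$ of $s_0$. Hence $g(0)\ge1$ by Lemma 1. If $g(0)=1$, then $S=\{0,s_0\}$ and $v=(1,1)^\top$ contradict (a). $\Box$

A symmetric matrix $C$ is *strictly copositive* if $v^\top Cv>0$ for all nonzero $v\ge0$. In that case a probability vector $v$ minimizing $v^\top Cv$ satisfies $(Cv)_i\ge v^\top Cv>0$ for all $i$, so it meets the condition of Theorem 1(a). This suggests the following property of a symmetric kernel $k$ on $\mathbb R^d$:

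**(P)** Every strictly copositive matrix of the form $(k(s_i,s_j))_{i,j=1}^n$ is positive semi-definite.

It makes no difference whether repeated points are allowed.

**Theorem 2.** *Let $d\ge2$, and let $c:\mathbb R^d\to\mathbb R$ be continuous and even, with $c(0)=1$ and $c(s)\to0$ as $\|s\|\to\infty$. If the kernel $c(s-t)$ has property* (P)*, then $c$ is positive semi-definite.*

The proof is in the Appendix. We can now give the main result.

**Theorem 3.** *Let $d\ge2$. Suppose that the continuous function $g$ has no hard core and that $g(s)\to1$ as $\|s\|\to\infty$. Then $g$ is admissible if and only if one of the following holds:*

*(a) $g\le1$ and $\int(1-g)<\infty$;*

*(b) $g>0$ and $\log g$ is positive semi-definite.*

*In case (b), the functions (1) are the product densities of a log Gaussian Cox process for every $\rho>0$.*

*Proof.* Sufficiency was recalled in Section 2. So let $X$ be a Kirkwood process on $\mathbb R^d$ with intensity $\rho>0$.

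Suppose first that $g\le1$. For a ball $B$,

$$0\le\frac{\operatorname{Var}\operatorname{card}(X\cap B)}{\rho|B|}=1-\rho\int(1-g(s))\frac{|B\cap(B+s)|}{|B|}\,ds.$$

Letting $B$ grow, Fatou's lemma gives $\rho\int(1-g)\le1$. This is case (a).

Otherwise $g(0)>1$ by Theorem 1(b). With $\log0=-\infty$, put

$$c(s)=\max\{\log g(s)/\log g(0),\,-1\}.$$

This function is continuous and even, equals 1 at the origin and tends to 0 at infinity. If $(c(s-t))_{s,t\in S}$ is strictly copositive, then all its entries exceed $-1$. It is therefore a positive multiple of $(\log g(s-t))_{s,t\in S}$, and is positive semi-definite by Theorem 1(a). Thus (P) holds, and $c$ is a correlation function by Theorem 2.

If $c(s)=-1$ for some $s$, then $|c(ns)|=1$ for all integers $n$, which is impossible. Hence the truncation is never active, and (b) holds. $\Box$

In particular, for $d\ge2$, a continuous $g$ satisfying (2) is admissible exactly when it has a hard core, is at most 1, or is the exponential of a covariance function.

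The conclusion in case (b) concerns product densities. We do not claim that they determine the distribution; the lognormal law is not determined by its moments (Heyde, 1963).

The obstruction cannot be seen at any fixed order. For a bounded window $W$, let $n_W(\rho)$ be the supremum of those $n$ for which some point process on $W$ satisfies (1) at orders $1,\dots,n$.

**Corollary.** *Under the assumptions of Theorem 3, suppose that $M=\sup g>1$ and that (b) fails. If $W$ is a sufficiently large ball, then $n_W(\rho)/\log(1/\rho)$ stays between two positive constants as $\rho\to0$.*

*Proof.* The proofs above provide a bounded open set $B$ on which a conclusion of Lemma 1 fails. They also show that conditioning on $O(j)$ points in a fixed bounded set raises the intensity on $B$ to at least $\rho e^{j\eta}$. Let $W$ contain both sets.

The failure is a strict violation of one limiting Cauchy–Schwarz inequality. It therefore occurs already for some fixed $r$ and $A$ in the proof of Lemma 1, and involves moments up to a fixed order. Taking $j=\lceil\eta^{-1}\log(A/\rho)\rceil$ gives the upper bound.

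For the lower bound, suppose that $\rho|W|M^n\le1$. With $\rho^{(0)}=1$, define

$$J_k(x)=\sum_{m=0}^{n-k}\frac{(-1)^m}{m!}\int_{W^m}\rho^{(k+m)}(x,y)\,dy,\qquad x\in W^k,\quad0\le k\le n.$$

The terms alternate in sign and decrease in modulus, so $J_k\ge0$. Binomial inversion gives $\sum_{m=0}^{n-k}\int_{W^m}J_{k+m}(x,y)\,dy/m!=\rho^{(k)}(x)$. Hence the $J_k$ are the Janossy densities of a process with at most $n$ points which satisfies (1) up to order $n$. $\Box$

## 4 Comparison with particular models

*Example 1:* A Thomas process has $g(s)=1+a\exp\{-\|s\|^2/(4\kappa)\}$ with $a,\kappa>0$. Suppose that $\log g$ were positive semi-definite. Then $f(t)=\log(1+ae^{-t^2})$ would be a multiple of an analytic characteristic function on the line.

Such a function is analytic in a horizontal strip, and any points where the boundary of the maximal strip meets the imaginary axis are singular (Lukacs, 1970, Theorem 7.1.1). Since $f$ continues analytically along the whole imaginary axis, it would be entire. This is impossible, because $1+ae^{-z^2}$ has complex zeros.

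Theorem 1(a) applies to every $S$ with $v=(1,\dots,1)^\top$. So no point process on $\mathbb R^d$ with a Thomas pair correlation function satisfies (1), whatever the parameters and the intensity.

*Example 2:* Let $g=e^{-u}$, where $u(s)=a\|s\|^{-12}-b\|s\|^{-6}$ is the Lennard-Jones potential, $a,b>0$ and $d\le3$. Then $g$ is continuous with $g(0)=0$, has no hard core, and exceeds 1 at large distances. By Theorem 1(b) it is not admissible.

Since $u$ is stable and regular, this contradicts Theorem 3.1 in the arXiv version of Frommer (2025). The proof of Proposition 3.4 there adds a small hard core and uses positivity for locally stable potentials. However, the range of intensities in that positivity result depends on the local stability constant, which diverges as the core shrinks.

*Example 3:* Theorem 2 is false for $d=1$. Let

$$c(s)=2e^{-|s|}-e^{-|s|/4}.$$

Its integral is $-4$, so it is not positive semi-definite.

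To check (P), write the matrix of $c$ on a finite set as $G-Q$, according to the two terms. We have $e^{-|s|/4}=\int e^{-|s-u|}\pi(du)$ for the positive measure $\pi=\frac14\delta_0+\frac{15}{32}e^{-|u|/4}du$. The columns of $G^{-1}Q$ are therefore positive combinations of vectors of kriging weights for an Ornstein–Uhlenbeck process. By the Markov property those weights involve only the nearest neighbours, and they are nonnegative.

If $G-Q$ is not positive semi-definite, then $G^{-1}Q$ has spectral radius $\theta>1$. A Perron–Frobenius eigenvector $w\ge0$ gives $w^\top(G-Q)w=(1-\theta)w^\top Gw<0$. Hence (P) holds.

We do not know whether $e^c$ is admissible on the line. Its isotropic planar analogue is not, by Theorem 3.

## 5 Multivariate Kirkwood processes

For a process with $p$ types, let the functions $g_{ij}(s)=g_{ji}(-s)$ be continuous. The analogue of (1), for points $s_1,\dots,s_n$ of types $i_1,\dots,i_n$, is

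$$\prod_{a=1}^n\rho_{i_a}\prod_{a<b}g_{i_ai_b}(s_a-s_b).\tag{4}$$

**Theorem 4.** *Let $d\ge1$, and suppose that $g_{ij}\ge1$ and $g_{ii}(0)>1$ for all $i,j$. Then (4) defines a multivariate point process on $\mathbb R^d$ for some positive $\rho_1,\dots,\rho_p$ if and only if $(\log g_{ij})$ is the covariance function matrix of a multivariate Gaussian process.*

*Proof.* The multivariate log Gaussian Cox process gives sufficiency.

For necessity, regard the process as living on $p$ disjoint copies of $\mathbb R^d$. The proofs of Lemma 1 and Theorem 1(a) carry over. The only change is that $|\alpha|\log g(0)$ becomes $\sum_s\alpha_sC_{ss}$, which cancels as before. Every matrix $C$ now has nonnegative entries and a positive diagonal, so we may take $v=(1,\dots,1)^\top$. $\Box$

For example, the bivariate fit printed in Example 2 of the manuscript version of Møller *et al.* (1998) has

$$\log g_{11}=2.18e^{-12\|s\|},\qquad\log g_{22}=1.65e^{-16\|s\|},\qquad\log g_{12}=0.86e^{-9\|s\|}.$$

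With these figures their spectral condition (11) fails at frequency zero, since

$$(0.86/81)^2\approx1.13\times10^{-4}>0.98\times10^{-4}\approx(2.18/144)(1.65/256).$$

By Theorem 4, no bivariate point process on the whole plane has the corresponding product densities. This does not settle existence on the bounded observation window.

## Appendix: Proof of Theorem 2

Let $c$ satisfy the assumptions of Theorem 2. It is uniformly continuous, with modulus of continuity $\omega$, say. Fix $r>0$ with $\omega(2r)\le1/2$, and let $D$ be the closed ball of radius $r$ about the origin. Then $c\ge1/2$ on $D-D$, so by (P) the kernel is positive semi-definite on $D$. By discrete approximation,

$$\langle\mu,\nu\rangle=\int c*\mu\,d\nu$$

is a semi-inner product on the finite signed measures on $D$.

Moreover, $c(s)<1$ for $0<\|s\|\le r$. Otherwise $c(s)=1$. If also $c(ns)=1$, then the matrix for the points $0,s,(n+1)s$ has positive entries and hence is positive semi-definite. It annihilates $(1,-1,0)^\top$, so $c((n+1)s)=1$. By induction this contradicts the decay of $c$.

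The proof has three parts. Lemma 2 finds a symmetric design whose kriging weights are positive and sum to more than one. Lemma 3 shows that, if $c$ is not positive semi-definite, conditioning on a finite set subtracts approximately a rank one kernel $h(x)h(y)$ in two regions which barely interact. Finally, (P) forces $|h|$ approximately to dominate its weighted sums over translates of the design, which is impossible.

**Lemma 2.** *There are a finite set $T=-T\subset D\setminus\{0\}$ and weights $\lambda_s=\lambda_{-s}>0$ such that*

$$\ell:=\sum_{s\in T}\lambda_s>1\qquad\text{and}\qquad\sum_{s\in T}\lambda_sc(t-s)\le c(t),\quad t\in T\cup\{0\}.\tag{5}$$

The proof produces a violation of Frostman's maximum principle, by the classical cut-off argument that points are removable when $d\ge2$; see Landkof (1972) for background.

*Proof.* Let $\psi$ be a smooth even probability density supported within distance $r/4$ of the origin. Put $\chi=\psi*\psi$ and $K=c*\chi$. If $\psi$ is sufficiently concentrated, then for some $\eta>0$ we have $K(0)-K(s)\ge\eta$ whenever $r/4\le\|s\|\le r/2$.

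For $\|s\|,\|t\|\le r/2$, the translates of $\psi$ satisfy $\langle\psi_s,\psi_t\rangle=K(s-t)$. Apply the triangle inequality to $\psi_0,\psi_s,\dots,\psi_{ns}$ with $n=\lfloor r/(2\|s\|)\rfloor$. This gives $\eta\le n^2(K(0)-K(s))$. With $\kappa=2\eta/r^2$ we obtain

$$K(0)-K(s)\ge2\kappa\|s\|^2,\qquad\|s\|\le r/2.\tag{6}$$

Next we cut a hole in $\chi$. Let $\varphi$ be smooth and even, with $0\le\varphi\le1$, $\varphi(u)=1$ for $\|u\|\le1$, and $\varphi(u)=0$ for $\|u\|\ge2$. Put $f_\theta(u)=\chi(u)\varphi(u/\theta)$. The second derivatives of $f_\theta$ are $O(\theta^{-2})$, vanish for $\|u\|\ge2\theta$, and integrate to zero. Hence, uniformly in $s$,

$$|\partial_i\partial_j(c*f_\theta)(s)|=\Big|\int\{c(s-u)-c(s)\}\,\partial_i\partial_jf_\theta(u)\,du\Big|=O\big(\theta^{d-2}\omega(2\theta)\big).$$

This tends to zero with $\theta$, because $d\ge2$. As $c*f_\theta$ is even, we get $|c*f_\theta(s)-c*f_\theta(0)|\le\kappa\|s\|^2$ for some $\theta<r/2$.

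The measure $\nu$ with density $\chi-f_\theta$ is nonnegative, even, and carried by the shell $\theta\le\|s\|\le r/2$. By (6), $c*\nu\le c*\nu(0)-\kappa\theta^2$ on that shell. Discretizing, we may replace $\nu$ by a nonnegative measure on a finite subset $T_1=-T_1$ of the shell, such that

$$0<\max_{T_1}c*\nu<c*\nu(0).\tag{7}$$

Now minimize $\langle\delta_0-\lambda,\delta_0-\lambda\rangle$ over nonnegative measures $\lambda$ on $T_1$. A minimizer exists because $c\ge1/2$ on $D-D$, and by convexity it can be taken even. The conditions for a minimum say that $c*\lambda\ge c$ on $T_1$, with equality on the support $T$ of $\lambda$. Therefore

$$c*\nu(0)=\int c\,d\nu\le\int c*\lambda\,d\nu=\int c*\nu\,d\lambda\le\ell\max_{T_1}c*\nu,$$

and $\ell>1$ by (7). The inequality in (5) is an equality on $T$. At $t=0$ it follows from $c(0)-c*\lambda(0)=\langle\delta_0-\lambda,\delta_0-\lambda\rangle\ge0$. $\Box$

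Call a finite set $S$ *regular* if $C_S=(c(s-t))_{s,t\in S}$ is positive definite. For such $S$ put $c_S(x)=(c(x-s))_{s\in S}$, and define the formal conditional covariance

$$k_S(x,y)=c(x-y)-c_S(x)^\top C_S^{-1}c_S(y).$$

If $k_S(y,y)>0$, then $S\cup\{y\}$ is regular and

$$k_{S\cup\{y\}}(x,x')=k_S(x,x')-k_S(x,y)k_S(x',y)/k_S(y,y).\tag{8}$$

The kernel $k_S$ inherits (P). To see this, take weights $a$ on $S$ and $b_i$ at points $x_i$. The quadratic form of $c$ at these weights equals

$$\sum_{i,j}b_ib_jk_S(x_i,x_j)+w^\top C_Sw,\qquad w=a+C_S^{-1}\sum_ib_ic_S(x_i).$$

If $(k_S(x_i,x_j))$ is strictly copositive, then so is this form. By (P) the form is then positive semi-definite, and we may choose $a$ so that $w=0$.

**Lemma 3.** *Suppose that $c$ is not positive semi-definite, and let $\epsilon>0$. Then there are a regular set $S$, a continuous function $h$ tending to 0 at infinity, a closed half-space $\Omega$ and a ray $L$ with endpoint $z_0$, such that*

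$$|k_S(x,y)-c(x-y)+h(x)h(y)|\le\epsilon,\qquad x,y\in\Omega\cup L,\tag{9}$$

$$|c(x-z)|\le\epsilon,\qquad x\in\Omega,\ z\in L,\tag{10}$$

$$\max_\Omega|h|=1/2,\qquad|h(z_0)|\ge2.\tag{11}$$

*Proof.* *Step 1: points where the conditional variance vanishes.* Suppose that $\{y:k_S(y,y)>0\}$ were dense for every regular $S$. Adding one point at a time, we could approximate any finite set by regular sets, and $c$ would be positive semi-definite.

So there is a regular set $S_0$ such that, writing $k=k_{S_0}$ and $q(y)=k(y,y)$, the open set $O=\mathbb R^d\setminus\overline{\{q>0\}}$ is nonempty. It is bounded, since $q\to1$ at infinity. Let $\Gamma=\partial O$. Each $y_0\in\Gamma$ satisfies

$$q(y_0)=0,\qquad y_0\in\overline{\{q>0\}}.\tag{12}$$

*Step 2: $\Gamma-\Gamma$ has nonempty interior.* Let $O_1$ be a component of $O$, and let $V$ be the unbounded component of $\mathbb R^d\setminus\overline{O_1}$. Then $\partial V\subseteq\Gamma$. The complement of $V$ is connected, and a connected open subset of $\mathbb R^d$ with connected complement has connected boundary (Czarnecki *et al.*, 2011). Thus $\partial V$ is connected.

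Fix $y_1\in\partial V$ and take any $t\in O_1-y_1$. Then $t\ne0$ and $y_1+t\notin V$. If $y_2$ maximizes $t\cdot y$ over $\overline{O_1}$, then $y_2\in\partial V$ and $y_2+t\in V$. So the connected set $\partial V+t$ meets $\partial V$. This proves that $O_1-y_1\subseteq\Gamma-\Gamma$.

*Step 3: if $k(\cdot,y)$ has bounded support for every $y\in\Gamma$, then so has $c$.* We adapt the usual argument for finite-dimensional translation invariant spaces (Anselone and Korevaar, 1964).

The compact sets $\Gamma_R=\{y\in\Gamma:k(x,y)=0\text{ for }\|x\|>R\}$ increase to $\Gamma$. By Step 2 and Baire's theorem, some $\Gamma_R-\Gamma_R$ contains an open ball $B$. Write

$$k(x,y)=c(x-y)-\sum_{s\in S_0}a_s(y)c(x-s),\qquad a(y)=C_{S_0}^{-1}c_{S_0}(y).\tag{13}$$

Let $R'=R+\max_{u\in\Gamma\cup S_0}\|u\|$ and $E=\{x:\|x\|>R'\}$. For $y,y'\in\Gamma_R$ and $x\in E$, two applications of (13) and the evenness of $c$ give

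$$c(x-y+y')=\sum_{s,s'\in S_0}a_s(y)a_{s'}(y')\,c(x-s+s').$$

Hence the restrictions to $E$ of the functions $c(\cdot-t)$, $t\in B$, lie in one finite-dimensional space.

Let $f=c*\psi$, where $\psi$ is any smooth function with compact support in $B$. The restrictions to $E$ of all derivatives of $f$ lie in the same space. So $P_i(\partial_i)f=0$ on $E$ for some nonzero polynomials $P_1,P_2$. On any line contained in $E$ and parallel to one of the first two axes, $f$ is thus an exponential polynomial. It tends to zero in both directions, and so vanishes. Every $x$ with $\|x\|>\sqrt2R'$ lies on such a line. Since $\psi$ is arbitrary, $c$ has bounded support.

*Step 4: the half-space and the ray.* We find a point $y_0$ satisfying (12), a half-space $\Omega=\{x:e\cdot x\ge e\cdot x_0\}$ with $\|e\|=1$, and a ray $L$ from $z_0$, such that (10) holds and

$$k(x_0,y_0)\ne0,\qquad k(z_0,y_0)\ne0,\qquad|k(x,y)-c(x-y)|\le\epsilon\ \text{ for }x,y\in\Omega\cup L.\tag{14}$$

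Suppose first that $c$ has unbounded support. By Step 3, so has $k(\cdot,y_0)$ for some $y_0\in\Gamma$. Choose $R>0$ such that $|c(x)|\le\epsilon$ and $|k(x,y)-c(x-y)|\le\epsilon$ whenever $\|x\|,\|y\|\ge R$. Choose $z_0$ and $x_0$ at which $k(\cdot,y_0)\ne0$, with $\|z_0\|\ge R$ and $\|x_0\|\ge\|z_0\|+R$. Take $e=x_0/\|x_0\|$, and give $L$ a direction $e'\perp e$ with $e'\cdot z_0\ge0$. Then $\Omega$ and $L$ are at distance at least $R$ from each other and from the origin, as required.

Suppose next that $c$ has bounded support. By Step 2, $\Gamma$ is infinite, so we can choose $y_0\in\Gamma\setminus S_0$. Delete from $S_0$ the points with $a_s(y_0)=0$, and redefine $k$ and $q$ accordingly. This leaves $k(\cdot,y_0)$ unchanged and, by (8), can only increase $q$. So (12) persists. Now

$$k(x,y_0)=\sum_{s\in S_1}w_sc(x-s),\qquad S_1=S_0\cup\{y_0\},$$

with all $w_s\ne0$.

Choose $e$ such that the numbers $e\cdot s$, $s\in S_1$, are distinct. Let $s^+$ and $s^-$ give the largest and the smallest of them, and put $b=\sup\{e\cdot u:c(u)\ne0\}>0$. Let $0<\eta<b/2$ be smaller than all gaps between these numbers. Choose $u$ with $c(u)\ne0$ and $e\cdot u>b-\eta$. Put $x_0=s^++u$ and $z_0=s^--u$, and give $L$ the direction $-e$.

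Then $k(x_0,y_0)=w_{s^+}c(u)\ne0$ and $k(z_0,y_0)=w_{s^-}c(u)\ne0$. For $x\in\Omega$ and $z\in L$ we have $e\cdot(x-z)>b$, so $c(x-z)=0$. For $x\in\Omega\cup L$ and $s\in S_0$ we have $|e\cdot(x-s)|>b-\eta$, so $|c(x-s)|\le\omega(\eta)$. Hence (14) holds if $\eta$ is small enough.

*Step 5: the function $h$.* By (12) and (14), we can choose $y$ near $y_0$, with $q(y)>0$, such that $h=k(\cdot,y)/\sqrt{q(y)}$ has modulus at least 2 at both $x_0$ and $z_0$. Put $S=S_0\cup\{y\}$. Then (9) follows from (8) and (14).

The maximum of $|h|$ over $\Omega+\tau e$ is continuous in $\tau\ge0$ and tends to zero. Replace $\Omega$ by a translate on which this maximum equals $1/2$. This gives (11). $\Box$

*Proof of Theorem 2.* Take $T$ and $\lambda$ from Lemma 2, and put $T_0=T\cup\{0\}$. The convolution power $\lambda^{*n}$ is even, has mass $\ell^n$, and has at most $(n+1)^{\operatorname{card}T}$ atoms. By the Cauchy–Schwarz inequality,

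$$\lambda^{*2n}(\{0\})=\sum_x\lambda^{*n}(\{x\})^2\ge\ell^{2n}(n+1)^{-\operatorname{card}T}.$$

Since $\ell>1$, we can fix $N$ with $\lambda^{*N}(\{0\})\ge2$.

Suppose that $c$ is not positive semi-definite. Apply Lemma 3 with $\epsilon\le1/24$, and put $H=|h|$. We claim that

$$\sum_{s\in T}\lambda_sH(t+s)\le H(t)+4(1+\ell)\epsilon\qquad\text{whenever }t+T_0\subset\Omega.\tag{15}$$

Let $F=t+T_0$. For $z\in L$, let $m(z)$ be the minimum of the quadratic form of $k_S$ over probability vectors on $F\cup\{z\}$. It is continuous in $z$. By (9) and (11), $m(z_0)\le k_S(z_0,z_0)<0$.

On $F\times F$ we have $k_S\ge1/2-1/4-\epsilon>0$. As $z$ tends to infinity, $k_S(z,z)\to1$ and $k_S(x,z)\to0$ for $x\in F$. So $m(z)>0$ far out on $L$.

Let $z$ be the last zero of $m$ on $L$. Beyond $z$ the matrix of $k_S$ is strictly copositive, and hence positive semi-definite by (P). By continuity it is positive semi-definite at $z$ too. It therefore annihilates the minimizing probability vector $p$. Put

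$$U(x)=\sum_{y\in F}p_yc(x-y),\qquad\xi=\sum_{y\in F\cup\{z\}}p_yh(y).$$

By (9) and (10), $|U(x)-\xi h(x)|\le2\epsilon$ for $x\in F$. As $U\ge0$ on $F$, this implies

$$\big|U(x)-|\xi|H(x)\big|\le2\epsilon,\qquad x\in F.\tag{16}$$

The same estimates give

$$0=m(z)\ge\tfrac12(1-p_z)^2+p_z^2-\xi^2-2\epsilon\ge\tfrac13-\xi^2-\tfrac1{12},$$

so $|\xi|\ge1/2$. Finally, by (5),

$$\sum_{s\in T}\lambda_sU(t+s)=\sum_{y\in F}p_y\sum_{s\in T}\lambda_sc(y-t-s)\le U(t).$$

Together with (16), this proves (15).

Write $\Omega=\{x:e\cdot x\ge\beta\}$. Let $s_*$ maximize $e\cdot s$ over $T$, and put $\Omega_j=\Omega+js_*$. Since $T=-T$, we have $\Omega_j+T_0\subseteq\Omega_{j-1}\subseteq\Omega$ for $j\ge1$. So (15) can be iterated $N$ times, giving

$$\int H(t+s)\,\lambda^{*N}(ds)\le H(t)+C_N\epsilon,\qquad t\in\Omega_N,$$

where $C_N=4(1+\ell)(1+\ell+\dots+\ell^{N-1})$.

Choose $x_1\in\Omega$ with $H(x_1)=1/2$, and take $t=x_1+Ns_*$. Keeping only the atoms of $\lambda^{*N}$ at $0$ and at $-Ns_*\ne0$, we get

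$$2H(t)+\tfrac12\big(\min_{s\in T}\lambda_s\big)^N\le H(t)+C_N\epsilon.$$

Since $H(t)\ge0$, and $\lambda$, $N$ and $C_N$ do not depend on $\epsilon$, this is false for small $\epsilon$. Hence $c$ is positive semi-definite. $\Box$
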